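\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\starto}{\mathrel{\ast\!\!\rightarrow}}

\begin{document}

\title{A direct proof of local adjustment with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the local adjustment theorem of Cheng, Li, Liu, Liu, Yu and Le. The theorem concerns a maximal ancestral graph with pretreatment covariates and a visible edge from the treatment to the outcome. It states that some of the neighbours of these two variables form an adjustment set. The original proof checks a path-blocking condition and then relies on the generalised back-door theorem. We obtain the adjustment formula from the definitions, by splitting the joint density into two products, one containing the outcome and the other containing the mechanism of the treatment. No separation criterion, back-door theorem or do-calculus is needed. We also verify the path-blocking condition itself, in four sentences and without cases.
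\end{abstract}

\section{Introduction}
To estimate the effect of a treatment $W$ on an outcome $Y$ from observational data, an analyst has to decide which covariates to adjust for. When some common causes are hidden, the causal structure of the observed variables can be described by a maximal ancestral graph (MAG)~\cite{RS}. Learning a whole MAG is expensive, so it matters whether the search can be confined to a small part of it.

Cheng et al.~\cite[Theorem~1]{Cheng} showed that it can. If the covariates are pretreatment variables and the edge $W\to Y$ is visible, then there is an adjustment set among the neighbours of $W$ and $Y$. Their proof has two parts. A short case analysis shows that the parents of $Y$ other than $W$ block all back-door paths in the MAG. That adjusting for these parents gives the causal effect is then supplied by the generalised back-door theorem of Maathuis and Colombo~\cite[Theorem~3.1]{MC}, which rests in turn on Zhang's graphical criteria for invariance under interventions~\cite{Zhang}. Most of the work lies in this second part, since interventions act on an unknown directed acyclic graph (DAG) behind the MAG.

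Other general criteria could replace the back-door theorem~\cite{vdZ,Perkovic,CM}, but they too require a theory that transfers separation statements from a MAG to the causal models it represents. Later results on local search place an adjustment set, whenever one exists, in the Markov blanket of $Y$~\cite{Li} or of $W$~\cite{Liu}. They also take a general adjustment criterion as given.

Our method is closest to the c-component factorisation of Tian and Pearl~\cite{TP}, which Jaber et al.~\cite{Jaber} have applied to identification from equivalence classes of causal diagrams. The idea of the factorisation in Step~3 below is Tian and Pearl's. Step~1 is one direction of Hu and Evans's description of the parents in a MAG~\cite[Lemma~3.7]{HE}, and Step~2 is a form of Zhang's lemma on visible edges~\cite[Lemma~9]{Zhang}. We assume none of these results. Steps~1 and~2 take a few lines each once inducing paths are described by the tails of their edges, in the spirit of the edge-deletion test for d-separation~\cite{Darwiche}.

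The theorem and the choice of adjustment set are those of~\cite{Cheng}. This paper contributes the following.
\begin{itemize}
\item We prove the theorem from the definitions in about half a page. A single connected set in the underlying DAG replaces both the analysis of back-door paths and the general theory invoked after it.
\item We give a shorter check of the back-door condition, so that the theorem is also covered when ``adjustment set'' is understood in the purely graphical sense. The main proof does not use this check.
\end{itemize}

\section{Preliminaries}
\subsection{Notation and basic definitions}
Let $\G$ be a finite causal DAG with observed nodes $\{W,Y\}\cup\bX$ and hidden nodes $\bH$. Hidden nodes may occur anywhere in $\G$. As in~\cite{Cheng}, there are no selection variables. We write $Pa(\cdot)$ and $An(\cdot)$ for the parents and ancestors \emph{in $\G$} of a node or set of nodes, and count each node as its own ancestor. The \emph{tail} of an edge $S\to T$ is $S$. A \emph{walk} may traverse edges in either direction and may repeat nodes; a \emph{path} is a walk without repeated nodes. An interior node of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it.

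A path that enters a non-collider through an arrowhead must leave it along an outgoing directed edge. Hence, in any graph with directed and bi-directed edges,
\begin{equation}\label{follow}
\parbox{0.84\linewidth}{if an edge of a path is directed out of $N$, then following the path from $N$ through that edge to the next collider or endpoint gives a directed path.}
\end{equation}
In particular, every node of a path is an ancestor of one of its colliders or endpoints.

\begin{definition}[Causal MAG~\cite{RS,Zhang}]\label{def:mag}
A path in $\G$ between distinct observed nodes $S$ and $T$ is \emph{inducing} if its observed interior nodes are all colliders and its colliders all lie in $An(\{S,T\})$. The MAG $\M$ of $\G$ is the graph on the observed nodes that joins $S$ and $T$ exactly when there is such a path. The edge is $S\to T$ if $S\in An(T)$, it is $S\leftarrow T$ if $T\in An(S)$, and it is $S\leftrightarrow T$ otherwise.
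\end{definition}

We write $Pa_{\M}(Y)$ for the parents of $Y$ in $\M$. Definition~\ref{def:mag} will be used in the following form.
\begin{itemize}
\item[(I1)] \emph{A path between observed nodes $S\ne T$ is inducing if and only if it lies in $An(\{S,T\})$ and all its tails lie in $\bH\cup\{S,T\}$.} This follows from~\eqref{follow}, since an interior node is a collider exactly when it is not a tail on the path. A \emph{walk} with these two properties also makes $S$ and $T$ adjacent in $\M$, because erasing loops preserves both.
\item[(I2)] \emph{If the edge between $S$ and $T$ in $\M$ has an arrowhead at $T$, then $T$ is not a tail on any inducing path between them.} Otherwise, by~\eqref{follow}, $T$ would be a proper ancestor of $S$ or of a collider, and hence a proper ancestor of $S$ or of itself.
\end{itemize}

\begin{definition}[Visibility and amenability~\cite{Zhang,Cheng}]\label{def:vis}
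An edge $W\to Y$ of $\M$ is \emph{visible} if $\M$ contains a path
\begin{equation}\label{witness}
K\starto Q_1\leftrightarrow\cdots\leftrightarrow Q_m=W\qquad(m\ge1)
\end{equation}
in which every $Q_i$ is in $Pa_{\M}(Y)$ and $K\ne Y$ is not adjacent to $Y$. Here $\starto$ stands for $\to$ or $\leftrightarrow$. The MAG is \emph{adjustment amenable} to $(W,Y)$ if it contains a visible edge $W\to Y$.
\end{definition}

\subsection{Adjustment sets and causal effects}
The treatment $W$ is binary, and the other variables may be of any type. As in~\cite{MC}, a causal model on $\G$ is given by conditional densities $p(n\mid pa(n))$, one for each node $N$, whose product is the joint density $p$. Integrals are taken with respect to $\sigma$-finite reference measures, so they are sums for discrete variables. The density $p_w$ under $do(W=w)$ is defined by deleting the factor of $W$ and setting $W=w$ in the other factors~\cite{Pearl}. For either density, the marginal on a set closed under taking ancestors is the product of the factors of that set, as one sees by integrating out the other nodes, children first.

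\begin{definition}[Adjustment set~\cite{MC}]\label{def:adj}
A set $\bZ\subseteq\bX$ is an \emph{adjustment set} for $(W,Y)$ in $\M$ if, in every causal model on every DAG whose MAG is $\M$,
\begin{equation}\label{adjust}
p_w(y)=\int p(y\mid w,\bz)\,p(\bz)\,d\bz
\end{equation}
whenever the right-hand side is defined, that is, whenever $p(w\mid\bZ)>0$ almost surely.
\end{definition}

Taking means in~\eqref{adjust} for $w=1$ and $w=0$ and subtracting gives the formula for the causal effect $CE(W,Y)$ in~\cite[Eq.~(2)]{Cheng}.

\section{A local adjustment set}
\subsection{The theorem}
The \emph{pretreatment assumption} says that no node of $\bX$ is a descendant of $W$ or $Y$ in $\M$. Let $Adj(\cdot)$ denote the set of neighbours in $\M$ after the edge $W\to Y$ has been deleted.

\begin{thm}[Local adjustment~\cite{Cheng}]\label{main}
Suppose that a causal MAG $\M$ is adjustment amenable to $(W,Y)$ and satisfies the pretreatment assumption. Then $\bZ=Pa_{\M}(Y)\setminus\{W\}$ is an adjustment set for $(W,Y)$. In particular, some adjustment set $\bZ\subseteq\bX$ is contained in $Adj(W)\cup Adj(Y)$.
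\end{thm}

\begin{proof}
Fix a causal model on a DAG $\G$ whose MAG is $\M$, and put $\bA=An(Y)$. Let $\bD$ consist of $Y$ and all nodes joined to $Y$ by a walk in $\bA$ whose tails are all hidden.

\textbf{1}. \emph{Every observed node $S\ne Y$ of $\bD\cup Pa(\bD)$ lies in $\{W\}\cup\bZ$.} Such a node is joined to $Y$ by a walk in $\bA$ with tails in $\bH\cup\{S\}$. By (I1) it is adjacent to $Y$ in $\M$, and the edge is $S\to Y$ because $S\in\bA$.

\textbf{2}. \emph{$W\notin\bD$.} Replace each edge of~\eqref{witness} by an inducing path. Each $Q_i$ lies in $\bA$ and meets only arrowheads in~\eqref{witness}. By (I1) and (I2), we obtain a walk from $K$ to $W$ in $An(\{K,Y\})$ with tails in $\bH\cup\{K\}$. If $W$ were in $\bD$, this walk would extend to $Y$ with the same properties. Then (I1) would make $K$ adjacent to $Y$, a contradiction.

\textbf{3}. \emph{Split the density.} The marginal density of $\bA$ is
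\[
\prod_{N\in\bD}p(n\mid pa(n))\ \cdot\prod_{N\in\bA\setminus\bD}p(n\mid pa(n)).
\]
Hidden parents of nodes in $\bD$ lie in $\bD$, so by Step~1 the first product involves only $Y$, $W$, $\bZ$ and $\bD\cap\bH$. The second involves neither $Y$, which has no child in $\bA$, nor any node of $\bD\cap\bH$, whose children in $\bA$ lie in $\bD$. By Step~2, the factor that $do(W=w)$ deletes belongs to the second product. Now integrate out everything except $Y$, $W$ and $\bZ$. No integration variable occurs in both products, so
\begin{equation}\label{split}
p(y,w,\bz)=q(y,w,\bz)\,r(w,\bz),\qquad p_w(y,\bz)=q(y,w,\bz)\,r_w(\bz),
\end{equation}
where $r$ and $r_w$ come from the second product, and the \emph{same} function $q$ comes from the first. Normalising in $y$ cancels $r$ and $r_w$. Thus $p_w(y\mid\bz)=p(y\mid w,\bz)$ wherever both sides are defined.

Finally, $W\notin An(\bZ)$ by the pretreatment assumption, since a directed path from $W$ to $\bZ$ in $\G$, cut at its observed nodes, would give one in $\M$. So the intervention changes no factor of $An(\bZ)$, and $p_w(\bz)=p(\bz)$. Under the proviso of Definition~\ref{def:adj}, both conditional densities are therefore defined almost surely, and
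\[
p_w(y)=\int p_w(y\mid\bz)\,p_w(\bz)\,d\bz=\int p(y\mid w,\bz)\,p(\bz)\,d\bz.\qedhere
\]
\end{proof}

\textbf{Example}. Let $\G$ have the edges $K\to W\to Y$, $W\leftarrow X_2\to X_1\to Y$ and $X_1\leftarrow U\to Y$, with only $U$ hidden. The node $K$ makes $W\to Y$ visible. Here $\bD=\{Y,U,X_1\}$ and $\bZ=\{X_1,X_2\}$, and the functions in~\eqref{split} are
\[
q=\int p(y\mid w,x_1,u)\,p(x_1\mid x_2,u)\,p(u)\,du,\qquad r=p(w\mid x_2)\,p(x_2),\qquad r_w=p(x_2).
\]
The variable $X_2$ is not a parent of $Y$ in $\G$. It occurs in $q$, however, and in accordance with Step~1 it is a parent of $Y$ in $\M$.

\subsection{The back-door condition}
A path in $\M$ is \emph{open} given $\bZ$ if none of its interior non-colliders is in $\bZ$ and each of its colliders is an ancestor in $\M$ of a node of $\bZ$. The \emph{generalised back-door criterion}~\cite{MC} requires that $\bZ$ contain no descendant of $W$ and that every open path from $W$ to $Y$ start with a visible edge out of $W$. Cheng et al.\ establish this property of $\bZ$ on the way to their theorem, so we recover it as well. The argument condenses theirs by the standard use of~\eqref{follow} on open paths~\cite[Lemma~3.13]{RS}.

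\begin{prop}[Graphical form]\label{graphical}
Under the assumptions of Theorem~\ref{main}, the set $\bZ=Pa_{\M}(Y)\setminus\{W\}$ satisfies the generalised back-door criterion.
\end{prop}

\begin{proof}
By the pretreatment assumption, $\bZ$ contains no descendant of $W$. The endpoints and colliders of an open path from $W$ to $Y$ are ancestors of $Y$ in $\M$, and by~\eqref{follow} so are all its nodes. Its last edge is therefore $S\to Y$ with $S\in\{W\}\cup\bZ$. An open path has no non-collider in $\bZ$, so $S=W$ and the path is the visible edge $W\to Y$.
\end{proof}

\subsection{Comparison with the earlier proof}
The proof printed in~\cite{Cheng} ends at the statement of Proposition~\ref{graphical}. For that statement our saving is small: there is no division into cases on the last edge of the path.

The main saving is in reaching the adjustment formula~\eqref{adjust}. The earlier route passes from blocked paths in the MAG to d-separation in every DAG it represents, from d-separation to the invariance of conditional densities, and from invariance to adjustment~\cite{Zhang,MC}. Those results cover arbitrary conditioning sets, which makes them much stronger than this theorem requires. For the parents of $Y$, the invariance can be read off from~\eqref{split}. The proof of Theorem~\ref{main} accordingly involves no blocked paths and no conditional independence statements. Its only external tool is Tonelli's theorem, which for discrete variables amounts to rearranging sums.

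\section{Conclusion}
We have proved the local adjustment theorem directly from the definitions of a causal MAG and of an intervention. The parents of the outcome in the MAG include every other observed variable on which the function $q$ depends. Visibility keeps the mechanism of the treatment out of $q$, and the pretreatment assumption keeps the distribution of the adjustment variables fixed. These three facts give the adjustment formula.

\end{document}
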